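# Unbounded Pattern Recognition and the Stability of Mixed Equilibrium in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

Two myopic players repeatedly play a zero-sum game. Each forecasts from the longest current pattern that has occurred often enough: a pattern of length $s$ needs $k_s$ earlier occurrences, where $k_s$ is nondecreasing and $s$ is unbounded. Aoyagi (1996) asked whether beliefs converge when $k_s\to\infty$. With exact best responses, common thresholds, and ties broken in a fixed order, we show that no such sequence gives convergence to a generic equilibrium in which both players mix two actions. With logit noise of size $\eta$, common thresholds that grow by a factor polynomial in $1/\eta$ give almost sure convergence to the logit equilibrium of every zero-sum game. In an explicit $2\times2$ game, every growth factor below $c/\eta$ fails. Hence, when $k_{s+1}/k_s$ has a limit, convergence holds for all zero-sum games and all noise levels if and only if the limit is infinite. *Journal of Economic Literature* Classification Numbers: C72, D83.

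## 1. INTRODUCTION

Fictitious play leads to equilibrium in zero-sum games (Robinson [13]), but it does so along a path whose regularities the players ignore. Aoyagi [1] lets the players notice them. A player counts how often the most recent string of action profiles has occurred before. Once the count reaches a threshold, he forecasts from what followed the earlier occurrences. Aoyagi proves that a unique equilibrium of a zero-sum game remains stable when the length of these patterns is bounded and both players eventually use the same length.

The bound postpones the original objection without removing it, because players who respond to short patterns create longer ones. Aoyagi therefore asks what happens without a bound. He observes that the thresholds should tend to infinity with the length of the pattern, and leaves open whether this is enough [1, Section 6]. This paper shows that it is not, and finds conditions that are.

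To see the obstacle, consider matching pennies. Suppose both players use the pattern "$(H,H)$ was played $s$ times in a row." If they respond to it by playing $(H,H)$, the same pattern is present in the next period and their beliefs have hardly moved. They will typically play $(H,H)$ again, and go on doing so for a long time. The frequencies conditional on this pattern may well approach equilibrium. Yet a streak that reaches length $s+1$ nearly always continues, and that is what the players find when they recognize the longer pattern. The bias is produced by their own behavior, so a larger sample does not remove it. Random payoff shocks can remove it, but only if each pattern stays in use long enough for the response to it to settle down.

Several papers study related questions. Fudenberg and Kreps [3] add payoff shocks to fictitious play, and Hofbauer and Sandholm [7] prove convergence of the resulting process in zero-sum games. Their players recognize no patterns. Sonsino [14] studies convergence to cycles of pure equilibria. Fudenberg and Levine [5] run smooth fictitious play within categories of histories and obtain guarantees on time-average payoffs. Such guarantees do not control the beliefs held when a new pattern first comes into use. Noguchi [12] constructs Bayesian priors that lead smooth optimizers to approximate equilibrium in every game, whereas we take the frequency rule as given. Nachbar [10] and Foster and Young [2] show that exact optimizers may be unable to predict each other. This does not prevent their beliefs from converging to equilibrium, as fictitious play illustrates. Morvai and Weiss [9] prove consistency of a closely related forecasting rule for stationary data that do not react to the forecasts.

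Section 2 presents the model. Section 3 shows that thresholds growing faster than linearly suffice to learn any opponent with bounded recall. Section 4 shows that stability demands much more. Under exact best responses and fixed tie-breaking, common thresholds tending to infinity never give convergence to a generic two-action mixed equilibrium (Proposition 2). Under logit responses, sufficiently fast geometric growth gives convergence in every zero-sum game (Proposition 3), and the growth factor needed to cover all these games explodes as the noise vanishes (Proposition 4). If thresholds grow faster than doubly exponentially, the two logit players need not even use the same ones (Proposition 5). Section 5 states what remains open. The proofs are in the Appendix.

## 2. THE MODEL

Two players repeatedly play a finite zero-sum game. Player $i$ has a set $A_i$ of at least two actions and a set $M_i$ of mixed actions, and his opponent is $j$. Let $A=A_1\times A_2$ and $N=|A|$. Pure actions are identified with unit vectors, and $|\cdot|$ is the Euclidean norm. The payoff $\pi_i(x_i,x_j)$ lists the player's own action first and is extended bilinearly. In period $t$ the players randomize independently according to $q^t=(q_1^t,q_2^t)$, and the profile $a^t$ is realized.

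A *pattern* is a finite, possibly empty, string $w$ of profiles. Its *children* are the $N$ patterns $bw$, $b\in A$, which reach one period further back. Period $t$ is a *visit* to $w$ if the history before $t$ ends with $w$. Every visit to $w$, except possibly the first, is a visit to exactly one child. At any date, $n(w)$ is the number of earlier visits to $w$. The pair $g(w)=(g_1(w),g_2(w))$ gives the frequencies of the two players' actions at those visits.

A player has integer *thresholds* $1=k_0\le k_1\le k_2\le\cdots$. Except in Section 4.3, these are finite and common to the two players. A pattern $w$ of length $s$ is *recognized* if $n(w)\ge k_s$. In period $t\ge2$, player $i$ *uses* the longest recognized pattern $w$ that is being visited, and his belief is $\lambda_i^t=g_j(w)$. First-period beliefs are arbitrary. This is the conditional fictitious play of [1] with the longest pattern selected, except that our counts omit the current occurrence.

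**DEFINITION.** A profile $m\in M_1\times M_2$ is *stable* if $(\lambda_2^t,\lambda_1^t)\to m$ with probability one.

The *debut* of a pattern $w$ of length $s$ is its $(k_s+1)$th visit. Its *solo phase* consists of its visits from its debut up to, but excluding, the first debut of one of its children. We use three facts throughout.

1. The pattern $w$ is used at most $Nk_{s+1}$ times. Hence the length of the pattern in use tends to infinity.
2. At the debut of $w$, beliefs are given by $g(w)$. Indeed, any longer pattern used then has at least $k_s$ earlier visits, and so has the same earlier visits as $w$.
3. The pattern $w$ is used throughout its solo phase. If $w$ is visited infinitely often, the phase ends with $k_{s+1}\le n(w)\le Nk_{s+1}+1$.

## 3. DETECTION OF BOUNDED RECALL

We begin with the purely statistical requirement on the thresholds. Player $j$ has *bounded recall* if $q_j^t$ is a fixed function of the last $r$ profiles, for some $r$.

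**PROPOSITION 1.** (i) *If $k_s/s\to\infty$ and player $j$ has bounded recall, then $|\lambda_i^t-q_j^t|\to0$ almost surely.*

(ii) *Suppose $\liminf k_s/s<\infty$ and all action probabilities are bounded away from zero. For any completely mixed $m_j$, the probability that both $q_j^t$ and $\lambda_i^t$ converge to $m_j$ is zero.*

The reason is that the law of large numbers must hold simultaneously for $N^s$ patterns. Part (ii) applies, for example, to an indifferent player who randomizes uniformly against a coin-tossing opponent. The assumption $k_s\to\infty$ in [1, Proposition 2 and Corollary 2.1] therefore needs to be strengthened.

## 4. STABILITY OF MIXED EQUILIBRIUM

### 4.1. Exact Best Responses

Suppose each player has a fixed ordering of his actions and plays the first best response to his belief.

**PROPOSITION 2.** *Let $m$ be a Nash equilibrium of a zero-sum game. Suppose the players have common finite thresholds with $k_s\to\infty$, and best respond with ties broken in a fixed order. Beliefs do not converge to $m$ in any of the following cases:*

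(i) *each player mixes exactly two actions, the payoff is not constant on the support of $m$, and at least one mixture differs from $(\frac12,\frac12)$;*

(ii) *for some profile $a$, we have $0<m_1(a_1)<1$ and $m_2(a_2)>1-m_1(a_1)/2$;*

(iii) *the game is matching pennies and $\limsup k_{s+1}/k_s>1$.*

Case (i) covers generic $2\times n$ zero-sum games without a pure equilibrium. Case (ii) allows supports of any size. Neither restricts the speed at which the thresholds grow. Aoyagi [1, Proposition 6] shows that rapid growth brings beliefs close to equilibrium infinitely often. In the cases above they also move away infinitely often.

The proof counts streaks of a profile $a$. If beliefs converge, actions rarely change within a solo phase, so $a$ occurs in long runs. These runs enter the samples of all longer streak patterns. We show that they eventually supply more observations of $a_1$ than equilibrium frequencies allow.

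### 4.2. Perturbed Best Responses

Now suppose player $i$ responds to the belief $y$ with the logit probabilities
$$\sigma_i(y)(a_i)=\frac{\exp(\pi_i(a_i,y)/\eta)}{\sum_{b\in A_i}\exp(\pi_i(b,y)/\eta)} .$$
This is optimal behavior under independent extreme-value payoff shocks of scale $\eta$. By scaling payoffs and $\eta$ together, we may assume that $\eta\le1$ and that the payoff matrix has operator norm at most one.

Write $\sigma(x)=(\sigma_1(x_2),\sigma_2(x_1))$. The *logit equilibrium* $p=\sigma(p)$ is the unique saddle point of the entropy-regularized payoff. Its limit points as $\eta\to0$ are Nash equilibria.

**PROPOSITION 3.** *There is a constant $C_0$, depending only on $N$, such that the logit equilibrium of every zero-sum game is stable whenever the common finite thresholds satisfy*
$$k_{s+1}/k_s\ \ge\ C_0\,\eta^{-24(N+1)}\qquad\text{for all large } s .$$

It follows that $q^t\to p$, so every pattern has the limiting frequency it would have under independent equilibrium play. By Proposition 1, the same players would learn any opponent with bounded recall.

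The main difficulty is that errors travel in both directions. A child inherits data generated while its parent was in use. The parent, which is still used at visits to its rarer children, keeps absorbing data generated by its other descendants. We bound both effects whatever the order in which patterns arrive.

Geometric growth cannot be dispensed with. Let $G^*$ be the game with $A_1=A_2=\{0,1\}$ and
$$\pi_1(a_1,a_2)=(a_1-\alpha)(a_2-\beta),\qquad \alpha=\tfrac1{100},\quad\beta=\tfrac1{10}.$$
In its unique Nash equilibrium, the players choose action 1 with probabilities $\alpha$ and $\beta$.

**PROPOSITION 4.** *There is an absolute constant $c>0$ such that the logit equilibrium of $G^*$ is not stable whenever the common finite thresholds satisfy $\limsup k_{s+1}/k_s<c/\eta$.*

Here a single accident can have permanent effects. After a long streak of $(0,0)$, the corresponding pattern makes its debut with extreme beliefs. Responses to it are then almost deterministic, and they produce further long streaks. The next pattern makes its debut before the disturbance has decayed, and it starts with equally extreme beliefs.

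Propositions 3 and 4 give a characterization.

**COROLLARY 4.1.** *Suppose the thresholds are common and finite, and $k_{s+1}/k_s\to R\in[1,\infty]$. The logit equilibrium is stable for every zero-sum game and every $\eta>0$ if and only if $R=\infty$.*

For example, $k_s=s!$ always works, while $k_s=10^{100s}$ does not.

### 4.3. Unequal Thresholds

Finally, let player $i$ have his own nondecreasing thresholds $k^i_s$. They may be infinite from some length on.

**PROPOSITION 5.** *If $(\log\log k^i_s)/s\to\infty$ for $i=1,2$, then the logit equilibrium is stable for every zero-sum game and every $\eta>0$.*

No relation between the two sequences is required. Thus, with payoff shocks and sufficiently demanding thresholds, one can drop both the bound on pattern length and the symmetry assumed in [1, Proposition 5].

## 5. DISCUSSIONS

Without pattern recognition, beliefs converge in zero-sum games with a unique equilibrium whether or not payoffs are perturbed. With unbounded pattern recognition, the perturbation can decide the outcome. Moreover, a standard of evidence that is ample for forecasting a fixed opponent can be far too low when the opponent is also learning.

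Three questions remain. First, Proposition 2 does not cover all equilibria with larger supports, nor matching pennies when $k_{s+1}/k_s\to1$. Second, for a given number of actions, Propositions 3 and 4 place the required growth factor between two powers of $1/\eta$, and we have not determined the exponent. Third, Proposition 4 concerns one game and shows that convergence has probability less than one. It leaves open whether polynomial thresholds can give convergence with high probability.

## APPENDIX

### Proof of Proposition 1

(i) If $w$ is longer than the opponent's recall, $q_j^t$ is the same at all visits to $w$. By Azuma's inequality, the probability that some recognized pattern of length $s$ ever has an error above $\varepsilon$ is at most $CN^s\sum_{n\ge k_s}e^{-c\varepsilon^2n}$. This is summable in $s$. The Borel–Cantelli lemma and Fact 1 give the result.

(ii) Fix $b\in A_j$ and let $\mu=m_j(b)$. Generate play so that $b$ is chosen exactly when a fresh uniform variable is below $q_j^t(b)$. Restrict $s$ to a subsequence with $k_s=O(s)$. Every pattern of length $s$ is visited infinitely often. The uniform variables drawn at visits to these $N^s$ patterns form independent i.i.d. sequences, since each variable is assigned to a pattern before it is drawn.

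Call a pattern *lucky* if at least $(\mu+\varepsilon)k_s$ of its first $k_s$ variables are below $\mu-\varepsilon$. By the standard lower bound on binomial probabilities, this has probability at least $c(k_s+1)^{-1}e^{-C\varepsilon^2k_s}$. For small fixed $\varepsilon$ and large $s$, this exceeds $N^{-s/2}$. The probability that no pattern is lucky is then at most $\exp(-N^{s/2})$. So almost surely there is a lucky pattern for every large $s$ in the subsequence.

All its visits occur after period $s$. If $q^t_j\to m_j$, the belief at its debut therefore gives $b$ probability at least $\mu+\varepsilon$ when $s$ is large. ∎

### Proof of Proposition 2

Suppose beliefs converge to $m$. Let $\mathcal C$ be the compact set of distributions on $A$ with marginals $m$ and the same expected payoff as $m$. The following lemma uses the connection between regret and switching familiar from [4, 8].

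**LEMMA A1.** *Suppose visits $k_s+1,\dots,n$ to a pattern of length $s$ belong to its solo phase. As $s\to\infty$, uniformly in the pattern and in $n$:*

(a) *the vector of profile counts at these visits is $(n-k_s)\nu+o(n)$ for some $\nu\in\mathcal C$;*

(b) *the profile changes only $o(n)$ times between consecutive visits.*

*Proof.* Let $z^l$ be the profile at the $l$th visit, and put
$$U_i(l)=\max_b\sum_{r\le l}\pi_i(b,z_j^r),\qquad \rho_i(l)=U_i(l+1)-U_i(l)-\pi_i(z_i^{l+1},z_j^{l+1}).$$
Best responding gives $\rho_i(l)\ge0$ for $k_s\le l<n$. The frequencies after $k_s$ and after $n$ visits are $m+o(1)$. Hence $U_i(l)=l\,\pi_i(m_i,m_j)+o(n)$ at both ends. Adding over the players gives $\sum_{i,l}\rho_i(l)=o(n)$. The segment therefore has the marginals and payoff of $m$, up to $o(n)$ in total. Compactness gives (a).

Suppose player $i$ leaves an action $b$ and returns to it within $D$ visits. The sum of $\rho_i$ over this stretch equals the sum of $\pi_i(b,z_j^{l+1})-\pi_i(z_i^{l+1},z_j^{l+1})$, so it has finitely many possible values. It is positive, because one of the switches goes to an action later in the ordering, which requires the old action to have ceased to be optimal. The sum is thus at least some $c_D>0$.

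Divide player $i$'s switches into successive groups of $|A_i|$. Each complete group contains a return. At most $n/D$ groups span more than $D+1$ visits, and there are only $o(n)/c_{D+1}$ others. Since $D$ is arbitrary, (b) follows. ∎

*Step 1: Choice of a profile.* In case (i), $\mathcal C$ contains only $m_1\times m_2$. Indeed, a second element would force the payoff to be additively separable on the support, and indifference would then make it constant. Label the players so that player 2 mixes unevenly, and let $a_i$ be a most likely action of player $i$. In case (ii), take the given $a$.

Put $\mu=m_1(a_1)\in(0,1)$ and $\gamma=m_1(a_1)+m_2(a_2)-1$. Any distribution with marginals $m$ gives $a$ probability at least $\gamma$. In both cases $\gamma>0$, and $\nu(a)>\mu/2$ on $\mathcal C$. Hence, for some $\kappa>1$,
$$\nu(a)\ge\kappa(\mu-\nu(a))\qquad(\nu\in\mathcal C).\tag{a1}$$
In case (iii), let player 1 be the matcher and let $a=(H,H)$. Then $\mathcal C$ contains only the uniform distribution, and (a1) holds with $\mu=\frac12$ and $\kappa=1$.

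Let $w_s$ consist of $s$ copies of $a$. We claim that every $w_s$ is visited infinitely often. Suppose this holds for $w_s$. For every $r\ge s$, some pattern of length $r$ ending in $w_s$ is visited infinitely often. If $\gamma>0$, then $a$ is played at least $(\gamma-o(1))k_r$ times at this pattern before its debut. In case (iii), take $r$ with $k_{r+1}\ge(1+\delta)k_r$ for a fixed $\delta>0$. Lemma A1 then gives at least $(k_{r+1}-k_r)/4-o(k_{r+1})$ plays of $a$ in its solo phase. These numbers are unbounded, so $w_{s+1}$ is visited infinitely often.

*Step 2: An upper bound on streaks.* Let $t_s$ be the debut of $w_s$, and let $\tau_s\le t_{s+1}$ be the first debut of a child of $w_s$. Let $\ell_s$ be the number of visits in the solo phase of $w_s$, and $L_s$ the number of them at which $a$ is played. Let $h(w)$ count the earlier visits to $w$ at which player 1 played $a_1$.

A block of consecutive visits to $w_s$ at which $a$ is played occupies consecutive periods. All but the first $J$ of these periods are visits to $w_{s+J}$. By Lemma A1(b), the solo phase has $o(k_{s+1})$ maximal blocks. Thus, for fixed $J$,
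$$\text{all but }o(k_{s+1})\text{ of these }L_s\text{ plays of }a\text{ occur at visits to }w_{s+J}.\tag{a2}$$
The solo phases of $w_{s-J},\dots,w_s$ are disjoint and precede $t_{s+1}$. At that date $h(w_{s+1})=(\mu+o(1))k_{s+1}$. Therefore
$$\sum_{r=s-J}^sL_r\le\mu k_{s+1}+o(k_{s+1}).\tag{a3}$$

*Step 3: A lower bound.* Let $u$ be the child whose debut is $\tau_s$.

Suppose $u=w_{s+1}$. Each visit to $u$ follows a play of $a$ at $w_s$, so $k_{s+1}\le(\mu+o(1))k_s+L_s$. That is,
$$L_s\ge\mu(k_{s+1}-k_s)+(1-\mu)k_{s+1}-o(k_{s+1}).\tag{a4}$$

Suppose $u\ne w_{s+1}$. At $\tau_s$ we have $h(u)\le h(w_s)-h(w_{s+1})$. By (a2), this gives
$$\mu k_{s+1}\le\mu(k_s+\ell_s)-L_s-L_{s-1}+o(k_{s+1}).$$
Lemma A1(a) and (a1) give $\mu\ell_s-L_s\le L_s/\kappa+o(k_{s+1})$. Hence
$$L_s\ge\kappa\,[\mu(k_{s+1}-k_s)+L_{s-1}]-o(k_{s+1}).\tag{a5}$$

*Step 4: Cases (i) and (ii).* At $\tau_s$, a fraction at least $\gamma-o(1)$ of the visits to $w_s$ have been visits to $w_{s+1}$. If $u\neq w_{s+1}$, it follows that $k_{s+1}\le(1-\gamma+o(1))(k_s+\ell_s)$. So $\ell_s\ge(\gamma-o(1))k_{s+1}$ and $L_s\ge(\gamma^2-o(1))k_{s+1}$.

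Average this inequality with (a5), putting weight $1/\kappa$ on (a5). Together with (a4), this shows that, whichever child $u$ is,
$$L_s\ge\mu(k_{s+1}-k_s)+(c-o(1))k_{s+1},\qquad c=\min\{1-\mu,\ (1-1/\kappa)\gamma^2\}.$$
The left side of (a3) is then at least $(\mu+c-o(1))k_{s+1}+(cJ-\mu)k_{s-J}$. This contradicts (a3) when $J\ge\mu/c$.

*Step 5: Case (iii).* Since $L_{s-1}\le(\frac12+o(1))k_s$, both (a4) and (a5) imply
$$L_s\ge\tfrac12(k_{s+1}-k_s)+L_{s-1}-o(k_{s+1}).\tag{a6}$$
Apply this at $s+1,\dots,s+J$ and compare the sum with (a3). For fixed $J$, we obtain
$$(J+1)L_s\le\tfrac12k_{s+1}+o(k_{s+J+1}).\tag{a7}$$
By hypothesis and (a6), $L_s/k_{s+1}$ is bounded away from zero along a subsequence. Taking $J$ large in (a7) shows that the ratios $k_{s+1}/k_s$ are unbounded. Whenever $k_{s+1}\ge4k_s$, (a6) gives $L_s\ge(\frac38-o(1))k_{s+1}$, and (a7) with $J=1$ gives $k_{s+1}=o(k_{s+2})$. By induction, $k_{s+1}/k_s\to\infty$.

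Write $K=k_{s+1}$ and $\bar a=(T,T)$. By (a3) and (a6), $L_s=K/2+o(K)$. By Lemma A1, each of the four profiles is played $K/2+o(K)$ times at $w_s$ before $\tau_s$. Call the children other than $w_{s+1}$ *side children*. By (a2), before $\tau_s$:

- $w_{s+1}$ has $K/2+o(K)$ visits, and $a$ is played at all but $o(K)$ of them;
- at the side children, $a$ is played $o(K)$ times and $\bar a$ is played $K/2+o(K)$ times.

Since $h(w_{s+1})=K/2+o(K)$ at $t_{s+1}$, player 1 plays $H$ at only $o(K)$ visits to $w_{s+1}$ in $[\tau_s,t_{s+1})$. Suppose $a$ is played in this interval at an unrecognized side child. The next period is a visit to $w_{s+1}$. Unless it is $t_{s+1}$, the pattern $w_s$ is used in both periods, and player 1 now strictly prefers $H$. Hence $a$ is played only $o(K)$ times at unrecognized side children before $t_{s+1}$.

Let $\Delta(w)$ be the number of plays of $a$ at $w$ minus the number of plays of $\bar a$. Then
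$$\Delta(w)=n(w)\,[g_1(w)(H)+g_2(w)(H)-1].$$
Evaluate this at the $K$th visit $t^*$ to $w_{s+1}$, which comes after $\tau_s$. We have $\Delta(w_{s+1})=o(K)$, because one more observation gives the beliefs at the debut of $w_{s+1}$.

Consider a side child whose debut precedes $t^*$. At its debut $\Delta=o(K)$, so it had seen only $o(K)$ plays of $\bar a$. Its solo phase lasts until its count is at least $k_{s+2}>6K$. Its count cannot reach $6K$ before $t^*$, since by Lemma A1 this would generate $5K/4-o(K)$ visits to $w_{s+1}$. So it is still in its solo phase at $t^*$, and has $\Delta=o(K)$.

The remaining side children therefore carry at least $K/2-o(K)$ plays of $\bar a$ and only $o(K)$ plays of $a$. Thus $\Delta(w_s)\le-K/2+o(K)$, while $n(w_s)\le19K+1$. Since $w_s$ is used at $t^*$, this contradicts convergence. ∎

### Proof of Proposition 3

We use a version of the Lyapunov function for perturbed zero-sum games in [6, 7]. For $y,d\in\mathbf R^{A_j}$ and $n\ge1$, define
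$$\Phi_i(y)=\eta\log\sum_b e^{\pi_i(b,y)/\eta},\qquad B_i(y)=\Phi_i(y)-\Phi_i(p_j)-\pi_i(p_i,y-p_j),$$
$$E_i(n,d)=nB_i(p_j+d/n).$$
The maps $\sigma$ and $\nabla B_i$ are $(1/\eta)$-Lipschitz, and $B_i$ is convex with minimum zero at $p_j$. Hence $0\le E_i(n,d)\le|d|^2/(2\eta n)$, and $E_i$ is nonincreasing in $n$.

**LEMMA A2.** *If $|d|\le2n$, $z\in M_j$, and $x=\sigma_i(p_j+d/n)$, then*
$$E_i(n+1,d+z-p_j)-E_i(n,d)\le\pi_i(x-p_i,z-p_j)-\frac\eta2|x-p_i|^2+\frac8{\eta n}.$$

*Proof.* Let $y=p_j+d/n$. The argument of $B_i$ moves by $(z-y)/(n+1)$. So the left side is at most $B_i(y)+\pi_i(x-p_i,z-y)+8/(\eta n)$. The first two terms equal
$$\pi_i(x-p_i,z-p_j)-[\Phi_i(p_j)-\Phi_i(y)-\pi_i(x,p_j-y)].$$
A convex function $F$ with $(1/\eta)$-Lipschitz gradient satisfies
$$F(v)-F(u)-\nabla F(u)\cdot(v-u)\ge\tfrac\eta2|\nabla F(v)-\nabla F(u)|^2$$
[11, Theorem 2.1.5]. Apply this to $F(u)=\eta\log\sum_be^{u_b/\eta}$ at the payoff vectors against $y$ and $p_j$. The bracket is at least $\frac\eta2|x-p_i|^2$. ∎

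Put $\Omega(x,y)=\pi_1(x_1,y_2)+\pi_2(x_2,y_1)$. Then $|\Omega(x,y)|\le|x||y|$, and $\Omega(x,x)=0$ because the game is zero-sum. Let $e_t=|q^t-p|^2\le4$. Let $e(w)$, $D(w)$, and $M(w)$ be the sums of $e_t$, $a^t-p$, and $a^t-q^t$ over the earlier visits to $w$. Then $g(w)=p+D(w)/n(w)$, and the Cauchy–Schwarz inequality gives
$$|D(w)|^2\le2n(w)e(w)+2|M(w)|^2.\tag{a8}$$
In this proof, $C$ denotes constants depending only on $N$. Suppose $k_{s+1}\ge Rk_s$ for large $s$, where $R\ge2$ will be chosen below.

*Step 1: Sampling error.* For a recognized pattern $w$, let $d$ be $D(w)$ minus the sum of $D(u)$ over its recognized children $u$. When $w$ is used in period $t$, put $\hat q^t=\sigma(p+d/n(w))$ and $\xi_t=\Omega(\hat q^t-p,a^t-q^t)$. The $\xi_t$ are bounded martingale differences.

The series $\sum_sN^s\sum_{n\ge k_s}\exp(-cn^{1/3})$ converges for every $c>0$. By the maximal form of Azuma's inequality, there is almost surely an $s_0$ with the following property. For every pattern $w$ of length $s\ge s_0$ and every $n$, the quantity $\max\{n,k_s\}^{2/3}$ bounds both $|M(w)|$ after $n$ visits and $|\sum\xi_t|$ over the first $n$ uses of $w$. Fix such a path, and enlarge $s_0$ so that $k_{s+1}\ge Rk_s$ for $s\ge s_0$.

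*Step 2: One stage.* Let $w$ have length $s\ge s_0$. Its *stage $r$* is the time during which $w$ and exactly $r$ of its children are recognized. Consider an initial segment of a stage, beginning with values $n_0$ and $d_0$ of $n(w)$ and $d$. Suppose $|g(u)-p|\le\delta$ for every recognized child $u$ throughout the segment. Suppose also that $w$ has been used at most $L$ times by its end, where $L\ge k_s$. We claim that
$$\sum_{\text{uses of }w\text{ in the segment}}e_t\ \le\ C\eta^{-4}\Big(\frac{|d_0|^2}{n_0}+L\delta^2+L^{2/3}\Big).\tag{a9}$$

Consider $E=E_1(n(w),d_2)+E_2(n(w),d_1)$. A visit to a recognized child raises $n(w)$ and leaves $d$ unchanged, so it cannot raise $E$. Every other visit is a use of $w$, and at such a visit $|q^t-\hat q^t|\le\delta/\eta$. By Lemma A2, $E$ then rises by at most
$$\xi_t+\Omega(\hat q^t-p,q^t-\hat q^t)-\frac\eta2|\hat q^t-p|^2+\frac{16}{\eta n(w)}\ \le\ \xi_t-\frac\eta4|\hat q^t-p|^2+\frac{\delta^2}{\eta^3}+\frac{16}{\eta n(w)}.$$
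Sum over the segment. We have $E\ge0$, $\sum\xi_t\le2L^{2/3}$, and $\sum1/n(w)\le1+\log L$. Since $e_t\le2|\hat q^t-p|^2+2\delta^2/\eta^2$, (a9) follows.

*Step 3: A recursion across lengths.* Fix a horizon $T$. Let $X_s$ be the maximum of $e(w)/\max\{n(w),k_s\}$ over patterns of length $s$ and dates up to $T$. We show that, for $s\ge s_0$,
$$X_{s+1}\le K\big(X_s/R+X_{s+2}+k_{s+1}^{-1/3}\big),\qquad K=C\eta^{-8(N+1)}\ge2.\tag{a10}$$

Fix $w$ of length $s$ and write $k=k_{s+1}$. Let $H$ be the running sum of $e_t$ over those visits to $w$ that are not visits to a recognized child. Let $H_r$ be its value at the start of stage $r$, or at $T$ if that comes first. Put
$$Z_r=H_r/k+X_{s+2}+k^{-1/3}.$$
Only the first $k_s$ visits contribute to $H_0$, so $H_0/k\le X_s/R$.

Let $u$ be a child that is recognized during stage $r$ of $w$. Its first $k$ visits contribute at most $H_r$ to $e(u)$. While $u$ has no recognized child, apply (a9) to its stage 0, with $\delta=0$ and $L=n(u)$. With (a8), this gives $e(u)\le C\eta^{-4}(H_r+n(u)^{2/3})$. Once $u$ has a recognized child, $n(u)\ge k_{s+2}$. Summing over its children then gives
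$$e(u)\le4+X_{s+2}(n(u)+Nk_{s+2})\le4+(N+1)X_{s+2}\,n(u).$$
In either case, using (a8) again,
$$e(u)/n(u)\le C\eta^{-4}Z_r,\qquad|g(u)-p|^2\le C\eta^{-4}Z_r.\tag{a11}$$

At the start of stage $r$ of $w$, we have $|d_0|^2/n_0\le C(H_r+k^{1/3})$. For $r=0$, this is (a8) for $w$. For $r\ge1$, use $n_0\ge k$ and apply (a8) to each unrecognized child. Now (a9), with $L=Nk$ and $\delta^2=C\eta^{-4}Z_r$, gives $Z_{r+1}\le C\eta^{-8}Z_r$.

The sum $H$ does not change in stage $N$. An unrecognized child has $e(u)\le H_N$, and a recognized child satisfies (a11). This proves (a10).

*Step 4: Solving the recursion.* Take $\rho=1/(4K)$ and $R=\rho^{-3}$, which has the form stated in the proposition. Let $Y=\max_{s\ge s_0}X_s\rho^{s_0-s}$. This is finite because $X_s=0$ for $s\ge T$.

We have $X_{s_0}\le4$ and $k_{s+1}^{-1/3}\le\rho^{s+1-s_0}$. Hence (a10) gives
$$Y\le\max\{4,\ K(\rho^2Y+\rho Y+1)\}\le\max\{4,\ Y/2+K\}.$$
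So $Y\le2K$, whatever $T$ is. By (a8), every recognized pattern of length $s\ge s_0$ satisfies
$$|g(w)-p|^2\le4K\rho^{s-s_0}+2k_s^{-2/3}$$
at all dates. Fact 1 completes the proof. ∎

### Proof of Proposition 4

Identify a mixed action with its probability of action 1. At frequencies $(x,y)$, the players choose action 1 with probabilities
$$P=\frac1{1+e^{-(y-\beta)/\eta}},\qquad Q=\frac1{1+e^{-(\alpha-x)/\eta}}.$$
The profile $a=(0,0)$ has probability $r=(1-P)(1-Q)$. Put $\varepsilon=\alpha/10$ and $c=\alpha\varepsilon^2/200$. Since $x<\alpha$ implies $Q>\frac12$, the logit equilibrium lies outside $[0,2\varepsilon]^2$.

**LEMMA A3.** *Let $(ux)'=P$ and $(uy)'=Q$ for $u\in[1,U]$, where $x(1),y(1)\in[0,2\varepsilon]$ and $\eta U\le2c$. Then $x+y\le\frac13$ throughout, and*
$$\int_1^Ur(1-r)\,du\le24\eta U^2/\alpha .$$

*Proof.* Let
$$V=[(y-\beta)_+-\alpha(y-\beta)]+[(\alpha-x)_++\beta(x-\alpha)].$$
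The two brackets are nonnegative and are at most $|y-\beta|$ and $|x-\alpha|$, respectively. Initially $V\in[0.8\alpha,\alpha]$.

Define $V_\eta$ by replacing each $z_+$ with $\eta\log(1+e^{z/\eta})$. Then $0\le V_\eta-V\le2\eta$. Differentiation shows that $(uV_\eta)'$ is $\eta$ times the sum of the binary entropies of $P$ and $Q$, and so lies in $[0,2\eta]$. Therefore $|uV(u)-V(1)|\le2\eta u$, and
$$\alpha/(2U)\le V\le2\alpha .$$
The upper bound gives $x\le0.21$ and $y\le0.121$.

Next, $(y-\beta)P\ge(y-\beta)_+-\eta$. It follows that $(y-\beta)(P-x)\ge V-\eta-2|x-\alpha|$. Also $Q(1-Q)|x-\alpha|\le\eta$. Hence
$$\big(u(y-\beta)Q\big)'=(Q-\beta)Q-\frac{Q(1-Q)(y-\beta)(P-x)}\eta\le4-\frac{Q(1-Q)V}\eta .$$
Integration gives $\int Q(1-Q)V\le6\eta U$, so $\int Q(1-Q)\le12\eta U^2/\alpha$.

In the same way, $(\alpha-x)(Q-y)\ge V-\eta-2|y-\beta|$ gives $(u(x-\alpha)P)'\le4-P(1-P)V/\eta$. So $\int P(1-P)$ has the same bound. Finally, $r(1-r)\le P(1-P)+Q(1-Q)$. ∎

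If $\liminf k_s/s<\infty$, the proposition follows from Proposition 1(ii). Assume therefore that $k_s/s\to\infty$. Fix $\eta$. We will choose a small $\theta\in(0,\varepsilon)$ and then a large $s_0$, with $k_{s+1}/k_s\le c/\eta$ for $s\ge s_0$. Constants $C$ may now depend on $\eta$.

Let $w_s$ consist of $s$ copies of $a$, and let $t_s$ be its debut. Condition on the event, which has positive probability, that $a$ is played in the first $s_0+k_{s_0}$ periods. Let $P_t,Q_t,r_t$ be the probabilities in period $t$ under this conditioning. Thus $r_t=1$ in the initial streak.

For each $s\ge s_0$, consider the sums over the first $n$ visits to $w_s$ of the martingale differences
$$a_1^t-P_t,\qquad a_2^t-Q_t,\qquad \mathbf 1_{\{a^t=a\}}-r_t,\qquad(\mathbf 1_{\{a^t=a\}}-r_t)(1-r_t).$$
The probability that one of them exceeds $\theta k_s$ in absolute value for some $n\le2k_{s+1}$ is at most $C\exp(-\theta^2k_s/C)$. For large $s_0$, these probabilities sum to less than $\frac12$. Work on the event that there is no such deviation.

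We prove by induction on $s\ge s_0$ that the solo phase of $w_l$ ends at $t_{l+1}$ for $s_0\le l<s$, and that
$$W_s:=\sum_{\text{first }k_s\text{ visits to }w_s}(1-r_t)\le\varepsilon k_s.\tag{a12}$$
Inequality (a12) puts the beliefs at $t_s$ in $[0,2\varepsilon]^2$, so the induction proves the proposition. It starts with $W_{s_0}=0$.

Assume the claim for $s$. Compare the frequencies after $n$ visits to $w_s$ with the solution in Lemma A3 at $u=n/k_s$, taking the same initial point and $U=2k_{s+1}/k_s$. During the solo phase, and for $n\le2k_{s+1}$, Gronwall's inequality bounds their difference by $C(\theta+1/k_s)$. We may therefore assume that $a$ has been played at no fewer than $0.6n$ of these visits.

The child $w_{s+1}$ then has at least $0.6n-1$ visits, and the other children together have at most $0.4n+1<k_{s+1}$. So the solo phase ends at $t_{s+1}$, with $n\le2k_{s+1}$. Lemma A3 also gives
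$$\sum_{\text{solo phase of }w_s}r_t(1-r_t)\le\big[\varepsilon^2/2+C(\theta+1/k_s)\big]k_{s+1}.\tag{a13}$$
By concavity and (a12), the sum of $r_t(1-r_t)$ over the first $k_s$ visits to $w_s$ is at most $(\varepsilon-\varepsilon^2)k_s$.

Now let $t<t_{s+1}$ be a visit to $w_{s+1}$. Then $t-1$ is a visit to $w_s$ at which $a$ was played. Unless $t$ is one of $t_{s_0},\dots,t_s$, the two periods either both lie in the initial streak or are consecutive visits in the solo phase of the same $w_l$. In both cases $|r_t-r_{t-1}|\le1/(\eta k_{s_0})$. Using the fourth martingale, we obtain
$$W_{s+1}\le\sum_{\text{visits to }w_s\text{ before }t_{s+1}}r_t(1-r_t)+\theta k_s+(s+1)+\frac{k_{s+1}}{\eta k_{s_0}}.$$
Together with (a13), this gives
$$\frac{W_{s+1}}{k_{s+1}}\le\varepsilon-\frac{\varepsilon^2}2+C\Big(\theta+\frac1{k_{s_0}}\Big)+\frac{s+1}{k_{s+1}}.$$
The right side is at most $\varepsilon$ when $\theta$ is small and $s_0$ is large. ∎

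### Proof of Proposition 5

We keep the notation $e_t$, $D$, $M$, and $E_i$ from the proof of Proposition 3. Constants may depend on the game and on $\eta$.

Fix a large horizon $T$, and let $S$ be the largest $s$ with $\min_ik^i_s\le T$. Then $S=o(\log\log T)$. The number $N_T$ of patterns of length at most $S$ is therefore $o(\log T)$.

Put $\Gamma_t=\sum_{\tau<t}e_\tau$. By Azuma's inequality, almost surely for all large $T$, we have $|M(w)|^2\le n(w)T^{1/3}$ for all these patterns and all dates $t\le T$. So (a8) gives
$$|D(w)|^2/n(w)\le2\Gamma_t+2T^{1/3}.\tag{a14}$$

Call $w$ a *leaf* for player $i$ if he recognizes $w$ but none of its children. Let $\mathcal E_i$ be the sum of $E_i(n(w),D_j(w))$ over his leaves. In each period he visits at most one leaf, and if he visits one he uses it. We account for the changes in $\mathcal E_i$, writing
$$I_i^t=\pi_i(q_i^t-p_i,q_j^t-p_j)-\tfrac\eta2|q_i^t-p_i|^2 .$$

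*He uses a leaf $w$.* By Lemma A2, the new observation raises $\mathcal E_i$ by at most $I_i^t+8/(\eta n(w))$ plus a bounded martingale difference. Up to $T$, the terms $1/n(w)$ sum to at most $N_T(1+\log T)$. Almost surely for large $T$, the martingale stays below $T^{2/3}$ up to $T$.

*He uses a pattern $w$ that is not a leaf.* The observation changes no existing term of $\mathcal E_i$. We have
$$0\le I_i^t+\tfrac\eta4|q_j^t-p_j|^2+C|q_i^t-p_i|^2,$$
and (a14) bounds the last term by $C(\Gamma_t+T^{1/3})/n(w)$. If $w$ has length $s$, then $n(w)\ge k^i_{s+1}$, and $w$ is used at most $Nk^i_{s+1}$ times. The factors $1/n(w)$ in such periods therefore sum to at most $NN_T$.

*His set of leaves changes.* Removing a leaf cannot raise $\mathcal E_i$. By (a14), adding one raises it by at most $C(\Gamma_t+T^{1/3})$. There are at most $N_T$ additions.

Since the game is zero-sum, $I_1^t+I_2^t=-\eta e_t/2$. Add the estimates over players and periods, and use $\mathcal E_i\ge0$. For $t\le T$, we obtain
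$$\Gamma_t\le CT^{2/3}+\sum_{\tau<t}b_\tau\Gamma_\tau,\qquad b_\tau\ge0,\qquad\sum_{\tau<T}b_\tau\le CN_T .$$
Gronwall's inequality gives $\Gamma_T\le CT^{2/3}e^{CN_T}=T^{2/3+o(1)}$.

Finally, every profile has probability at least some $\delta>0$ in every period. Divide the first $T$ periods into blocks of length $S+1$. Conditional on the past, each block contains a visit to any given pattern of length at most $S$ with probability at least $\delta^S=T^{-o(1)}$. By the Chernoff bound and the Borel–Cantelli lemma, all these patterns have $n(w)\ge T^{5/6}$ at date $T$, almost surely for all large $T$.

By (a14), they then satisfy $|g(w)-p|^2\le T^{-1/6+o(1)}$. This includes the patterns that the two players use at date $T$. ∎
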